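\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Formation of Stable Strategic Networks with Any 2-Connected Backbone under Dynamic Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which networks can an owner obtain from identical selfish agents by setting only the parameters common to all of them? Dhamal and Narahari answered this question for a few symmetric topologies, including the $k$-star, a clique of $k$ centers with evenly shared leaves. We show that in their model the clique can be replaced by any 2-connected graph $H$, if the owner may reset the distance benefits, link cost, entry fee and intermediation rent at every entry. One schedule works for all initial networks of a given size, including a single node, and for all orders of moves. It tolerates small errors in every parameter. After a set-up period, whose length is exponential in a polynomial in $k$, every stable state is exactly $H$ with trees attached, and all but a bounded number of nodes are leaves of the centers. In contrast, static conditions sustain such growth only for complete $H$. For almost every $H$, robust stability requires positive rents and $\Omega(k^2)$ exceptional nodes. The theorem fails for a connected graph on seven nodes that has a cut node.
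\end{abstract}

\section{Introduction}

A link is costly to keep, and it pays off through the people it brings within reach. When each agent settles this trade-off for itself, nobody chooses the resulting network. An owner who cares about its shape can only set the terms on which the agents interact. Dhamal and Narahari~\cite{DN12,DN15} turned this into an inverse problem: find terms under which myopic agents, arriving one at a time, are certain to build a prescribed topology. The agents all have the same utility function, so the owner cannot reward a particular node or a particular link.

We need two definitions. The first is due to Jackson and Wolinsky~\cite{JW}.

\begin{definition}
An \emph{improving move} either deletes a link, to the strict advantage of one of its ends, or adds a link, to the advantage of both ends and strictly for at least one. A network with no improving move is \emph{pairwise stable}.
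\end{definition}

\begin{definition}
A network $g$ has the set of \emph{centers} $X$ and the \emph{backbone} $g[X]$ if $g[X]$ is connected and deleting its links leaves a forest with exactly one center in each tree. We root the tree $T_x$ at its center $x$. The network is an \emph{$H$-star} if its backbone is isomorphic to $H$ and the numbers of children of the centers differ by at most one. Its \emph{defect} is the number of nodes of depth at least two.
\end{definition}

A \emph{branch} is a component of $g-X$, and a \emph{leaf} is a branch with one node. The $k$-star of~\cite{DN15} is the $K_k$-star of defect zero. If $H$ is 2-connected, then the backbone of an $H$-star is the union of all cycles of the network. Forming an $H$-star therefore means producing the links of $H$ and no other cycle anywhere.

We prove that an owner who may change the common parameters at each entry can grow an $H$-star of bounded defect forever, for every 2-connected $H$ and from every initial network.

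\section{Motivation}

The $k$-star describes an organization with several coordinators, each serving its own members. It requires every two coordinators to be linked. An owner might prefer a ring, a grid, an expander, or a pattern dictated by the work to be done. Two obstacles stand in the way.

The first is anonymity. A center with many leaves is attractive to every other center, and for the same reason. It is unclear how a common utility function could make center $1$ want center $2$ but not center $4$, and make center $3$ want center $4$ but not center $2$.

The second is fragility. For $k\ge3$, the $k$-star is obtained in~\cite[Proposition~5]{DN15} from a base graph in which the centers are already wired, and only when the link cost and the rent take exact values. In the simulations of~\cite[Section~7]{DN15}, one wrong setting of the link cost can send the network ever further from its target, even after the setting is corrected. That section introduces \emph{dynamic conditions}, and suggests that they might produce topologies which static conditions cannot. We show that they overcome both obstacles, at the price of a bounded defect.

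\section{Relevant Work}

The utility model of~\cite{DN15} combines the decaying benefits of Jackson and Wolinsky~\cite{JW} with payments to essential intermediaries, which come from Goyal and Vega-Redondo~\cite{GV}. Its link dynamics follow Watts~\cite{Watts} and Jackson and Watts~\cite{JWatts}. The results of~\cite{DN12,DN15} are the closest to ours. They give sufficient conditions for stars, complete graphs, bipartite Tur\'an graphs and $k$-stars.

Models with identical agents usually predict a narrow class of architectures. Hojman and Szeidl~\cite{HS} obtain stars, and K\"onig, Tessone and Zenou~\cite{KTZ} obtain nested split graphs. Arieli, Correia-da-Silva, Hann-Caruthers and Rubinchik~\cite{ACHR} recently showed that maximizing walk-based centrality forces a core linked to every node, with no other links.

More is possible with finer instruments. Dutta and Mutuswami~\cite{DM} design the allocation rule so as to reconcile stability with efficiency. Lichter, Griffin and Friesz~\cite{LGF1,LGF2} make any graphic degree sequence stable, using payoffs specific to agents or to links. Kalyanaraman and Umans~\cite{KU} study the complexity of inferring heterogeneous payoffs from stable networks. Outside game theory, Michail and Spirakis~\cite{MS} construct general networks from identical processes that have internal states and obey a protocol. Our use of a changing global signal resembles temperature programming in tile self-assembly~\cite{KS}. Our agents, however, have no types or internal states, and they act selfishly.

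We use two classical tools: a variant of the Erd\H{o}s--Tur\'an construction of integers with distinct pairwise sums~\cite{ET}, and Warren's bound on sign patterns of polynomials~\cite{Warren}.

\section{Contributions of this Paper}

\begin{itemize}
\item We show how common parameters can direct a newcomer to a chosen node while the existing links are controlled separately. (Section~\ref{sec:model})

\item For every 2-connected graph $H$, we give dynamic conditions under which an $H$-star of bounded defect uniquely emerges at every sufficiently large size. The owner controls the whole benefit sequence, as well as the two costs and the rent. She needs to know only the initial number of nodes, and she never observes the network. In each round, an open set of conditions works. (Section~\ref{sec:analysis})

\item We show that the theorem fails with static conditions, that it fails without rents, and that ``2-connected'' cannot be weakened to ``connected''. We also prove a quadratic lower bound on the defect for almost all $H$. The last three statements concern stability on an interval of link costs. (Section~\ref{sec:limits})
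\end{itemize}

\section{The Model}\label{sec:model}

\subsection{The Utility Model}

We use the model of~\cite{DN15}. \emph{Conditions} consist of benefits $b_1>b_2>\dots>0$, a link cost $c\ge0$, an entry factor $c_0\ge0$ and a rent $0\le\gamma<1$. Put $b_\infty=0$ and
\[
w_r=b_r-b_{r+1}.
\]
Let $d_u$ be the degree of $u$, and let $l(y,z)$ be the distance between $y$ and $z$. For $y,z$ in the same component, $E(y,z)$ is the set of \emph{essential} nodes: those, other than $y$ and $z$, that lie on every path from $y$ to $z$. For other pairs it is empty. The utility of $u$ is $f_u(g)-c\,d_u$, where
\begin{equation}\label{eq:utility}
f_u(g)=\sum_{y\ne u}\bigl(1-\gamma\,\mathbf 1[E(u,y)\ne\emptyset]\bigr)\,b_{l(u,y)}
+\sum_{\{y,z\}:\,u\in E(y,z)}\frac{2\gamma\,b_{l(y,z)}}{|E(y,z)|}.
\end{equation}
We call these the \emph{access terms} and the \emph{bridging terms}. The \emph{value} to $u$ of the link $uv$, present or absent, is
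\[
V(u,v)=f_u(g+uv)-f_u(g-uv).
\]
The improving moves are determined by comparing values with $c$. The following monotonicity is implicit in the proof of~\cite[Proposition~2]{DN15}. It lets us bound a value from below by keeping only some terms.

\begin{lemma}\label{lem:mono}
Adding a link at $u$ decreases no term of $f_u$. In particular, a bridge has value at least $b_1$ to each of its ends.
\end{lemma}
\begin{proof}
A disconnected pair contributes zero. For a connected pair, the new link increases neither the distance nor the essential set. Whether $u$ is essential for that pair depends only on $g-u$, which is unchanged. If $uv$ is a bridge, the access term of $v$ rises from $0$ to $b_1$.
\end{proof}

\subsection{Recursive Formation under Dynamic Conditions}

Round $n$ begins with a network on $n-1$ nodes, and the owner announces the conditions for that round. A newcomer moves first. It may link to one consenting node $v$ for a one-time fee $c_0d_v$. It chooses a best such node, and enters if its utility is positive. Improving moves then follow until the network is pairwise stable. This is the timing of~\cite[Section~7.2]{DN15}. We allow any breaking of ties and any sequence of improving moves, so our results cover best responses in every order.

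Only finitely many parameters matter in a given round. We say that the round \emph{can be directed} to an outcome if, throughout some nonempty open set of these parameters, the newcomer enters and every possible run ends in that outcome after finitely many moves.

We will often specify \emph{weak conditions}, in which $b_1\ge b_2\ge\dots\ge0$. Each of our verifications consists of finitely many strict inequalities between continuous functions of the parameters, because there are finitely many networks on $n$ nodes. These inequalities persist in a neighborhood, and every such neighborhood contains a nonempty open set of conditions. A verification under weak conditions therefore suffices.

\subsection{Directing a Round}

Let $N_r(v)$ be the number of nodes within distance $r$ of $v$, including $v$. A \emph{score} is a finite sum
\[
S(v)=\mu\,d_v+\sum_{r\ge2}\omega_rN_r(v),\qquad \mu\in\mathbb R,\quad \omega_r\ge0.
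\]
A \emph{rule} is a finite list of scores. It \emph{selects} the nodes that maximize the list lexicographically.

\begin{lemma}\label{lem:steer}
Fix $n$, a rule, and weak conditions with $w_2=1$, $b_3>0$ and $c<b_1$. After an arbitrarily small change of $b$ and a suitable choice of $c_0$, the following holds for every connected network on $n-1$ nodes. If each selected node $v$ has $N_r(v)=n-1$ for all $r\ge2$ such that the original $w_{r+1}$ is positive, then the newcomer enters, and it strictly prefers the selected nodes to all others.
\end{lemma}
\begin{proof}
For fixed $n$ and small $\eta>0$, a rule $(S_1,S_2,\dots)$ selects the same nodes as the single score $S=S_1+\eta S_2+\cdots$. Let $\mu$ and $\omega_r$ be the coefficients of $S$. A newcomer that links to $v$ receives
\[
b_1-c+(1-\gamma)\sum_{y\ne v}b_{l(v,y)+1}-c_0d_v.
\]
Up to an additive constant and the factor $1-\gamma$, this equals
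\begin{equation}\label{eq:entry}
\Bigl(w_2-\frac{c_0}{1-\gamma}\Bigr)d_v+\sum_{r\ge2}w_{r+1}N_r(v).
\end{equation}
For each $r\ge2$, raise $b_1,\dots,b_{r+1}$ by $\varepsilon\omega_r$, and set $c_0=(1-\gamma)(1-\varepsilon\mu)$. Then \eqref{eq:entry} becomes $\varepsilon S(v)$ plus the original sum over $r$. The selected nodes maximize both parts, and no other node maximizes the first. For small $\varepsilon>0$ we have $0<c_0<(1-\gamma)b_2$, so entry is profitable. Every node consents, by Lemma~\ref{lem:mono}.
\end{proof}

\begin{lemma}\label{lem:grow}
Fix $n$, a rule and an integer $\Delta\ge1$. Let $X$ be a set of nodes of a connected network on $n-1$ nodes. Suppose that attaching the newcomer to any selected node gives a network with centers $X$, in which every center has at least $\Delta+2$ children and every other node has degree at most $\Delta$. Then the round can be directed so that the newcomer joins a selected node, the backbone becomes complete, and nothing else changes. The open set depends only on $n$, the rule and $\Delta$.
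\end{lemma}
\begin{proof}
Take $\gamma=0$, $b_1=b_2=\Delta+2$, $b_r=\Delta+1$ for $r\ge3$, and $c=\Delta+\frac32$. Lemma~\ref{lem:steer} directs the entry. No bridge is deleted. On connected networks, $f_u$ equals $N_2(u)$ plus a constant. A new link to a non-center $v$ is therefore worth at most $d_v+1<c$ to its other end, which refuses it. A link between two centers, if it is not a bridge, brings the children of each within distance two of the other. It is worth at least $\Delta+2>c$ to both. Hence, at every stage, the improving moves are exactly the additions of missing links inside $X$.
\end{proof}

\section{Analysis of Backbone Topologies}\label{sec:analysis}

\subsection{Formation of Every 2-Connected Backbone}

\begin{theorem}\label{thm:main}
For all $k\ge3$ and $n_0\ge1$ there are integers $C\le n_0^2\,k^{O(k^3)}$ and $n^*\le n_0^5\,k^{O(k^3)}$ with the following property. For every 2-connected graph $H$ on $k$ nodes, there are nonempty open sets of conditions $\Omega_n$ $(n>n_0)$ and $n$-node $H$-stars $g_n$ $(n\ge n^*)$ of defect at most $C$ such that, for
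\begin{itemize}
\item every initial network on $n_0$ nodes,
\item every choice of conditions from $\Omega_n$ in each round $n$, and
\item every breaking of ties and every order of improving moves,
\end{itemize}
each newcomer enters, each round ends after finitely many moves, and each round $n\ge n^*$ ends in a network isomorphic to $g_n$. The sets $\Omega_n$ with $n<n^*$ do not depend on $H$.
\end{theorem}

The proof has two parts. First the agents are led to build marks that distinguish $k$ centers. Then the benefit sequence uses these marks to decide each pair of centers separately. Fix the constants
\begin{gather*}
m=\max\{n_0+1,4\},\qquad L=10k^4,\qquad R=L^4,\qquad J=5km^2L,\\
\tau_i=2k^2i+i^2,\qquad \ell_i=L-k\tau_i\qquad(1\le i\le k),\\
B=JR^{\tau_k+2},\qquad M_i=BR^{\tau_i},\qquad C=3LM_k,\\
P=(4m+1)C^2+1,\qquad M^*=P+C.
\end{gather*}
For $i\ne j$ we have $i^2+j^2<2k^2$. So $\tau_i+\tau_j$ determines $i+j$ and $i^2+j^2$, and hence the pair $\{i,j\}$. We also have
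\begin{equation}\label{eq:constants}
7k^4\le\ell_i\le L-5,\qquad \ell_{i+1}\le\ell_i-k,\qquad M_{i+1}\ge RM_i,\qquad RJC\le B^2.
\end{equation}

A \emph{leg of length $\ell$} at a node $x$ is a path of $\ell$ further nodes whose only connection to the rest of the network is a link from its first node to $x$. Its last node is its \emph{tip}.

\begin{definition}
A connected network is \emph{marked} if it has nodes $x_1,\dots,x_k$, at mutual distances less than $k$, such that $x_i$ carries $M_i$ legs of length $\ell_i$ (its \emph{mark}), and every remaining node is either a leaf attached to some $x_i$ or one of at most $J$ \emph{spare} nodes.
\end{definition}

In a marked network, the number of nodes other than the leaves of the $x_i$ is at most $k+J+2LM_k\le C$.

\begin{lemma}\label{lem:address}
In a marked network, the score $N_{\ell_i}$ selects $x_i$ alone.
\end{lemma}
\begin{proof}
By \eqref{eq:constants}, the ball of radius $\ell_i$ about $x_i$ contains all $x_j$, all their leaves, and the marks of $x_i,\dots,x_k$. It misses at most $J+L\sum_{j<i}M_j<M_i-1$ nodes. The ball about any other node $v$ misses every tip in the mark of $x_i$, except possibly the tip of the leg containing $v$.
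\end{proof}

\begin{proposition}\label{prop:build}
Using open sets that depend only on $k$ and $n_0$, the rounds can be directed from every network on $n_0$ nodes to one marked network, unique up to isomorphism. Its centers are $x_1,\dots,x_k$, its backbone is complete, and each center has $M^*$ children. Every non-center has depth at most $L$ and degree at most $4m+1$.
\end{proposition}

The proof is in Appendix~\ref{app:build}. The next proposition is the only place where $H$ is used.

\begin{proposition}\label{prop:wire}
Let $H$ be a 2-connected graph on $\{1,\dots,k\}$. Consider a marked network with centers $x_1,\dots,x_k$ and depths at most $L$, which contains the link $x_ix_j$ for every $ij\in H$. Suppose that after a leaf is added to $x_h$, every center has $M$ or $M+1$ children, where $M\ge M^*$. Then the round can be directed so that the newcomer joins $x_h$, the backbone becomes exactly $H$, and nothing else changes.
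\end{proposition}
\begin{proof}
Set
\[
b_1=2M,\qquad c=M+3k,\qquad \gamma=\frac1{24kJM},\qquad \lambda=\frac{4kL}{\gamma},\qquad w_2=1.
\]
For each edge $pq$ of $H$, put
\begin{equation}\label{eq:code}
r_{pq}=\ell_p+\ell_q+1,\qquad w_{r_{pq}}=\frac{\lambda}{M_pM_q}.
\end{equation}
The numbers $r_{pq}$ are distinct. Let all other $w_r$ be zero. By \eqref{eq:constants}, the sum $W$ of the gaps in \eqref{eq:code} satisfies
\begin{equation}\label{eq:W}
W\le\frac{k^2\lambda}{2B^2}=\frac{48k^4LJM}{B^2}\le\frac{5L^2M}{RC}\le\frac{M}{12C}.
\end{equation}
In particular, all benefits are positive. Since $r_{pq}>14k^4>L+k$, we have the following fact.
\begin{quote}
$(*)$ Every center and every leaf is within distance $L+k$ of all nodes, and $b_r$ is constant for $3\le r\le L+k$.
\end{quote}
Lemmas~\ref{lem:steer} and~\ref{lem:address} therefore direct the newcomer to $x_h$. The network then has $n\le k(M+1)+C\le2kM$ nodes. We compare all values with $c$ in any network that has these trees and a backbone containing $H$. Tree links are bridges and $b_1>c$, so they are kept.

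\medskip\noindent
\textbf{No link of $H$ is deleted.}
Let $ij\in H$. The children of $x_j$ contribute at least $(1-\gamma)M\ge M-1$ to $V(x_i,x_j)$. Now take a tip in the mark of $x_i$ and a tip in the mark of $x_j$. With the link, they are at distance $r_{ij}$ and have $\ell_i+\ell_j$ essential nodes, one of which is $x_i$. Without it, they are further apart and have at least as many essential nodes. There are $M_iM_j$ such pairs, so
\[
V(x_i,x_j)\ge M-1+M_iM_j\,\frac{2\gamma\,w_{r_{ij}}}{\ell_i+\ell_j}\ge M-1+4k>c.
\]

\medskip\noindent
\textbf{Every other link between centers is unprofitable.}
Let $ij\notin H$. The backbone is 2-connected with or without this link. So the link changes no essential set, and $x_i$ is essential only for pairs with an end in $T_{x_i}-x_i$. By $(*)$, the access terms of $x_i$ change only for nodes that come within distance two. These are centers or children of $x_j$, and they contribute at most $M+1+k$.

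A pair whose distance falls from $l$ to $l'$ adds at most $2\gamma\sum_{l'\le r<l}w_r$ to the bridging terms. The gap $w_2$ occurs only for pairs consisting of $x_j$ and a child of $x_i$. Its total contribution is at most $2\gamma(M+1)\le1$.

Next fix $pq\in H$, and count the pairs for which $w_{r_{pq}}$ occurs. Their distance without the link exceeds $r_{pq}$, so neither end is a center or a leaf. At most $JC\le M_pM_q/R$ of them contain a spare node. Each of the others has one end in the mark of $x_i$ and one in the mark of some $x_t$, where $t\ne i$ and $it\notin H$, since otherwise its distance would not change. For such a pair,
\[
\ell_i+\ell_t+k-1>\ell_p+\ell_q+1,
\]
which gives $\tau_i+\tau_t\le\tau_p+\tau_q$. Equality is impossible, because $\{i,t\}\ne\{p,q\}$. Hence $M_iM_t\le M_pM_q/R$. Each $t$ accounts for at most $L^2M_iM_t$ pairs, so the total number of pairs is at most $2kL^2M_pM_q/R$. Summing over the edges of $H$, the gaps in \eqref{eq:code} contribute at most
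\[
\frac{k^2}{2}\cdot2\gamma\lambda\cdot\frac{2kL^2}{R}=\frac{8k^4L^3}{R}<1.
\]
Thus $V(x_i,x_j)\le M+k+3<c$.

\medskip\noindent
\textbf{No node accepts a new link to a non-center.}
Let $v$ be a non-center and let $u$ be any node not adjacent to it. An access term of $u$ rises by at most the increase in $b_{l(u,y)}$, plus $\gamma b_1$. If $y\ne v$ is a leaf, then a path from $u$ to $y$ through the new link has length at least three, so $b_{l(u,y)}$ is unchanged by $(*)$. At most $C+1$ other nodes remain. The access terms therefore rise by at most $(C+1)(1+W)+\gamma b_1n$.

Every branch has at most $J$ nodes. If $u$ is not a center, it is essential only for pairs with an end in its own branch, and its bridging terms rise by at most $2\gamma b_1Jn$. If $u$ is a center, the same bound covers the pairs with an end in the branch $Z$ of $v$. Consider any other pair for which this center $u$ is essential. Each essential node of the pair cuts off a subtree of a branch other than $Z$ that contains one end of the pair. The new link does not touch that subtree, so the essential set is unchanged. A path joining the pair through the new link has length at least three. By $(*)$, the term is unchanged if either end is a leaf, and it rises by at most $2\gamma W$ otherwise. These pairs contribute at most $\gamma WC^2\le WC$. Using \eqref{eq:W} and $M\ge4(C+1)$, we get
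\[
V(u,v)\le(C+1)+3CW+3\gamma b_1Jn\le\frac M4+\frac M4+\frac M2<c.
\]

\medskip
So the improving moves are exactly the deletions of backbone links outside $H$. Each deletion leaves a backbone containing $H$, and every run ends with backbone $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:build}, and let $n^*$ be the number of the next round. From then on, apply Proposition~\ref{prop:wire} in every round, with $h$ running cyclically through $1,\dots,k$. Its hypotheses hold each time. Each round ends in an $H$-star determined up to isomorphism. Only leaves are added, so the defect stays at most $C$. Finally, $\tau_k\le3k^3$ and $m\le4n_0$ give the bound on $C$, and $n^*\le kM^*+C+1$ gives the bound on $n^*$.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, after round $n^*$ the owner can replace the backbone by any other 2-connected graph on the same centers within two rounds.
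\end{corollary}
\begin{proof}
Continue the cyclic order of entries. In the first round, complete the backbone by Lemmas~\ref{lem:address} and~\ref{lem:grow} with $\Delta=4m+1$. In the second, apply Proposition~\ref{prop:wire} to the new graph.
\end{proof}

Since the initial network is arbitrary, the theorem also restores the backbone after any damage. The owner restarts with $n_0$ equal to the current size, and accepts the larger values of $C$ and $n^*$. A target that is not 2-connected can be accommodated by adding two centers linked to each other and to all its nodes.

\subsection{Intuition Behind the Conditions}

The gap $w_2$ makes a link to a center worth about $M$, and it makes links to other nodes worth much less. With $c$ slightly above $M$, every pair of centers is just short of linking. Rents decide which pairs do link. The center $x_i$ earns a rent on the communication between its own mark and that of $x_j$, and the distance between their tips identifies the pair $\{i,j\}$. A drop in benefit at that distance acts as a subsidy for this one link. Pairs with shorter marks never reach the drop. Pairs with longer marks do reach it, but they have too few legs for it to matter.

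The marks must therefore be longer where they are fewer. This is the difficulty in Proposition~\ref{prop:build}: between two otherwise identical centers, a newcomer prefers the one with longer legs. The construction lends each new center a very long path while its mark is built, and then passes that path on.

\section{Deviation from the Hypotheses of the Theorem}\label{sec:limits}

First, the conditions have to change over time.

\begin{proposition}
Fix the conditions, $k$ and $C$. Every sufficiently large pairwise stable $H$-star with $k$ centers and defect at most $C$ has $H=K_k$.
\end{proposition}
\begin{proof}
Each center has at least $(n-C)/k-2$ children. By Lemma~\ref{lem:mono}, a missing link between centers is worth at least $(1-\gamma)w_2$ times this number to both ends. This exceeds $c$ for large $n$.
\end{proof}

Call a network \emph{robustly stable} with rent $\gamma$ if, for some benefit sequence, it is pairwise stable with that rent for all $c$ in an open interval. The networks $g_n$ of Theorem~\ref{thm:main} are robustly stable. The next result shows that both the rents and some form of marks are needed for this.

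\begin{proposition}\label{prop:lower}
There is an $\varepsilon>0$ such that the following holds for a fraction $1-o(1)$ of the graphs $H$ on $\{1,\dots,k\}$, as $k\to\infty$. If an $H$-star of any size is robustly stable with rent $\gamma$, then $\gamma>0$ and its defect exceeds $\varepsilon k^2$.
\end{proposition}

Finally, the theorem does not extend to all connected graphs.

\begin{proposition}\label{prop:cut}
Let $H$ consist of two copies of $K_4$ sharing one node. For each $C$, only finitely many $H$-stars of defect at most $C$ are robustly stable.
\end{proposition}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:cut}.

\section{Conclusion}

In the model of Dhamal and Narahari, an owner who can reset all the common parameters at each entry can prescribe any 2-connected backbone. She can reach it from an unknown network of known size, and keep it as the population grows. The instrument that separates one pair of centers from another is the intermediation rent, which can be small.

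The result concerns what is possible, and the schedule is not a practical one. The set-up is long, the permitted errors depend on the round, and the owner must shape the benefit sequence at many distances. We do not know what can be formed when the benefits are fixed, for instance at $b_r=\delta^r$, and only the costs and the rent vary. For a typical $H$ grown from a single node, the least possible defect lies between $\varepsilon k^2$ and $k^{O(k^3)}$. It also remains to determine which backbones with cut nodes can be formed.

\appendix
\numberwithin{equation}{section}
\section*{APPENDIX}

\section{Proof of Proposition~\ref{prop:build}}\label{app:build}

We first erase the initial network. Part (a) of the next lemma is the observation of~\cite{DN15} that cheap links produce a complete network from any state.

\begin{lemma}\label{lem:reset}
(a) One open set directs a round from every network on $n-1$ nodes to $K_n$.\\
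(b) For $m\ge4$, a round can be directed from $K_m$ to the star with $m$ leaves.
\end{lemma}
\begin{proof}
(a) Take $\gamma=c_0=0$, $b_1=3$, $b_r=1$ for $r\ge2$, and $c=1$. Entry is profitable, and every link has value at least $2$.

(b) Take $b_1=b_2=1$, $b_r=0$ for $r\ge3$, $\gamma=\frac14$, $c=\frac38$ and $c_0=0$. The newcomer $z$ joins some node $h$. We claim that the following persists: $h$ is adjacent to all nodes, $z$ has degree one, and $g-h$ has at most one component with more than one node.

Bridges are kept. If $hu$ is not a bridge, then the pair $\{z,u\}$ gives $V(h,u)\ge2\gamma>c$ and $V(u,h)\ge1-\gamma>c$. So all links at $h$ are kept. A node $u\ne h$ is essential for no pair, and $f_u$ is a constant plus $\frac14$ times the size of its component in $g-h$. Hence, for $u,v\ne h$, we have $V(u,v)>c$ if the link enlarges this component by at least two nodes, and $V(u,v)<c$ otherwise.

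It follows that no link is added. A link of $g-h$ can be deleted exactly when it lies on a cycle of $g-h$ or has an end of degree one in $g-h$. Such deletions preserve the claim, and one is available until $g-h$ has no links.
\end{proof}

A \emph{pendant path} runs from a node of degree one, its tip, to the nearest node of degree at least three. A \emph{site} is a network with a complete backbone and the following further structure.
\begin{itemize}
\item There are $m$ disjoint paths, called \emph{rails}, each with $\rho\ge5$ non-center nodes. The first node of each rail, its \emph{bud}, is a child of a center, which is called its \emph{holder}.
\item The rails all have the same holder, or they have $m$ different holders.
\item Every other non-center lies on a leg of length at most $\rho-4$ at a center or at a bud.
\end{itemize}

\begin{lemma}\label{lem:select}
(a) If the shortest pendant paths of a connected network have length $s$, then the rule $(-d_v,N_{s+1})$ selects only tips of such paths.\\
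(b) In a site, the rules $(N_{\rho-1},-d_v)$ and $(N_{\rho-1},d_v)$ select the holders of least and of greatest degree, respectively.\\
(c) In a site where all centers have degree at least $4m$ and some bud has degree at most $4$, the score $N_{\rho-1}-d_v/4$ selects the buds of least degree.
\end{lemma}
\begin{proof}
(a) The first score selects the tips. The tip of a pendant path of length $s$ has $N_{s+1}\ge s+3$. The tip of a longer one has $N_{s+1}=s+2$.

(b) Let $U(v)$ be the number of nodes at distance at least $\rho$ from $v$. Maximizing $N_{\rho-1}$ means minimizing $U$. If $v$ has depth at most one, only rail nodes are counted. A rail with holder $x$ that lies outside the branch of $v$ contributes $\min\{\rho,\,l(v,x)+1\}$. Let $\sigma\in\{0,1\}$ be the distance between the holders of two different rails. Every holder then has
\[
U=U^*:=1+(m-1)(1+\sigma).
\]
For the other nodes we obtain:
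\begin{center}
\begin{tabular}{ll}
\hline
a center that is not a holder & $U=2m>U^*$\\
a bud & $U=(m-1)(2+\sigma)=U^*+m-2$\\
another node in the branch of a bud & $U\ge(m-1)(3+\sigma)\ge U^*+m$\\
any other non-center & $U\ge2+(m-1)(2+\sigma)=U^*+m$\\
\hline
\end{tabular}
\end{center}
So the holders are exactly the minimizers of $U$.

(c) A bud of least degree has $U+d_v/4\le U^*+m-1$. Every node that is not a bud has $U+d_v/4\ge U^*+m$. All buds have the same $U$.
\end{proof}

We now give the schedule. After Step~1, every round except the last of Step~4 uses Lemma~\ref{lem:grow}, with $\Delta=2$ unless stated otherwise. The rule and $\Delta$ depend only on the number of the round.

To \emph{add a leg of length $\ell$} by a given rule, we use that rule for one round, and then use the rules of Lemma~\ref{lem:select}(a) with $s=1,\dots,\ell-1$. Whenever we do this, all earlier pendant paths will have length at least $\ell$. The growing leg is then the unique shortest pendant path, so it receives each of these newcomers. Put $Q=4m$.

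\medskip\noindent
\textbf{Step 1: Erasing the initial network.}
By Lemma~\ref{lem:reset}, form $K_m$ and then the star with $m$ leaves. Call its center $x_1$.

\medskip\noindent
\textbf{Step 2: The rails and the first mark.}
By Lemma~\ref{lem:select}(a), repeatedly extend a shortest branch, until all $m$ branches are paths with $\ell_1+k+3$ nodes. These are the rails. By Lemma~\ref{lem:select}(b), add $M_1$ legs of length $\ell_1$ at their holder $x_1$.

\medskip\noindent
\textbf{Step 3: The other marks.}
For $i=2,\dots,k$, do the following.
\begin{enumerate}
\item[(a)] By Lemma~\ref{lem:select}(c), add $3m$ legs of length $\ell_i$, so that each bud gets three. Here all centers have at least $Q$ children, and we use $\Delta=5$. In the last of these rounds, however, use $\Delta=2$ and include the buds in $X$. This is allowed, since each bud has four children, and the old centers keep at least $Q$. The buds join the complete backbone and become the holders of rails that are one node shorter.
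\item[(b)] Add legs of length $\ell_i$ at holders of least degree, until each holder has $Q$ legs besides its rail. If $i=k$, stop at $Q-1$ legs instead.
\item[(c)] Add legs of length $\ell_i$ at a holder of greatest degree, until it has $M_i$ of them. Call it $x_i$.
\end{enumerate}
The rails always have at least $\ell_1+4$ nodes, so the network is a site whenever Lemma~\ref{lem:select}(b) or (c) is used. The outcomes of (a) and (b) do not depend on ties. At the start of (c), the holders are interchangeable by automorphisms, and after the first choice there are no ties. So the outcome is unique up to isomorphism.

Call the centers other than $x_1,\dots,x_k$ \emph{helpers}. There are fewer than $km$ of them. Each has exactly $Q$ branches, and these are paths with at most $\ell_1+4\le L-1$ nodes. The trees of the helpers and the rail at $x_k$ thus contain at most $4km^2L+L\le J$ nodes. With these as the spare nodes, the network is marked.

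\medskip\noindent
\textbf{Step 4: Removing the helpers from the backbone.}
By Lemma~\ref{lem:address}, add $P$ leaves at $x_k$. In the last of these rounds, use
\[
b_1=b_2=Q+1,\qquad b_r=Q\quad(r\ge3),\qquad c=Q+\gamma P,
\]
with a small $\gamma>0$, and direct the entry by Lemma~\ref{lem:steer}. Consider any network with the resulting trees in which $x_1,\dots,x_k$ form a clique and $x_k$ is adjacent to every helper.

At $\gamma=0$ we have $c=Q$, and the calculation in Lemma~\ref{lem:grow} applies. A bridge is worth at least $Q+1$. A new link to a non-center is worth at most $3$. A link to $x_i$ that is not a bridge is worth at least $M_i>Q$ to any other center. Choose $\gamma>0$ small enough that these strict comparisons with $c$ persist. It remains to evaluate a link from a center $x$ to a helper $y$.

If $x=x_k$, keep the access terms of the children of $y$, and the bridging terms of the $P$ pairs formed by $y$ and a leaf of $x_k$. They give
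\[
V(x_k,y)\ge(1-\gamma)Q+2\gamma P>c.
\]
If $x\ne x_k$, then all centers are within distance two even without the link $xy$. The link therefore changes $b_{l(x,z)}$ only when $z$ is one of the $Q$ children of $y$. It changes no term of $f_x$ that involves a leaf of $x_k$: the other end of such a pair lies in $T_x$, and $x$ is adjacent to $x_k$. The remaining changes concern at most $C-1$ rents paid, each at most $\gamma b_1$, and at most $\binom C2$ bridging terms, each at most $2\gamma b_1$. Hence
\[
V(x,y)\le Q+\gamma(Q+1)C^2<c.
\]
So the improving moves are exactly the deletions of links between a helper and a center other than $x_k$. They keep the network in the class considered. At the end, every helper is a child of $x_k$, and the backbone is the clique on $x_1,\dots,x_k$. Non-centers have depth at most $L$ and degree at most $Q+1$.

\medskip\noindent
\textbf{Step 5: Balancing the centers.}
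Each center now has between $M_1\ge Q+3$ and $P+C=M^*$ children. Using Lemma~\ref{lem:address} and $\Delta=Q+1$, add leaves at $x_1,\dots,x_k$ in turn until each has $M^*$ children. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

In an $H$-star, let $a_i(s)$ be the number of nodes of depth $s$ in $T_{x_i}$, so that $a_i(0)=1$. Suppose that the link $x_ix_j$ changes no essential set, and that its only effect on backbone distances is to reduce $l(x_i,x_j)$ from two to one. A node of depth $s$ in $T_{x_i}$ and a node of depth $t$ in $T_{x_j}$ then have $s+t$ essential nodes. By \eqref{eq:utility}, $V(x_i,x_j)$ equals
\begin{equation}\label{eq:formula}
F_{ij}=w_1+(1-\gamma)\sum_{t\ge1}a_j(t)\,w_{t+1}
+2\gamma\sum_{s\ge1,\ t\ge0}\frac{a_i(s)\,a_j(t)\,w_{s+t+1}}{s+t}.
\end{equation}

In almost every graph $H$, any two nodes have at least three common neighbors, and $H$ is not complete. Fix such an $H$. After any one edge is deleted, it is still 2-connected and has diameter two. So \eqref{eq:formula} applies to all pairs. For a robustly stable $H$-star, we may choose $c$ different from all values. Then
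\begin{equation}\label{eq:signs}
ij\in H\iff F_{ij}>c\ \text{ and }\ F_{ji}>c.
\end{equation}
If $\gamma=0$, then $F_{ij}$ depends only on $j$. Every $j$ has a neighbor, so all $F_{ij}$ exceed $c$, and $H$ is complete. This is a contradiction.

Now suppose that the defect is at most $D=\lfloor\varepsilon k^2\rfloor$. Writing the nonzero entries of the array $(a_i(s))_{s\ge2}$ in unary, with separators between entries and between centers, shows that there are at most $3^{2D+k+1}$ such arrays. Fix one. The $k(k-1)$ expressions $F_{ij}-c$ are then polynomials of degree at most four in the $\nu=2D+k+5$ variables
\[
w_1,\dots,w_{2D+3},\quad \gamma,\quad c,\quad a_1(1),\dots,a_k(1).
\]
Warren's theorem~\cite{Warren} states that $q\ge\nu$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(4edq/\nu)^\nu$ sign patterns with no zero entry. By \eqref{eq:signs}, the pattern determines $H$. For small fixed $\varepsilon$ and large $k$, the number of possible graphs $H$ is thus at most
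\[
3^{2D+k+1}\,(16ek^2/\nu)^{\nu}=2^{O(\varepsilon\log(1/\varepsilon))\,k^2}.
\]
This is $o\bigl(2^{\binom k2}\bigr)$ when $\varepsilon$ is small enough. \qed

\section{Proof of Proposition~\ref{prop:cut}}\label{app:cut}

Suppose that there are robustly stable $H$-stars of defect at most $C$ with $n\to\infty$. Put $M=n/7$. Each center has $M+O(1)$ leaves, where implied constants depend only on $C$. For each network, scale the conditions so that $b_2=1$, choose $c$ different from all values, and put $\kappa=c-w_1$.

Take centers $x_i$ and $x_j$ in different copies of $K_4$, neither of them the shared node. One of them refuses the link between them, say $V(x_i,x_j)<c$. Let $x_p$ be another unshared center in the copy containing $x_j$. Formula \eqref{eq:formula} applies to the link $x_px_j$, so $F_{pj}>c$.

The link $x_ix_j$ would shorten the paths between the two trees, and would also bypass the shared node. For a leaf of $x_i$ and a leaf of $x_j$, the bridging term would rise from $2\gamma b_4/3$ to $\gamma b_3$. This increase exceeds the one counted in $F_{ij}$ by $\gamma b_4/3$, and every other term rises by at least the amount counted there. Therefore
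\[
F_{ij}+\tfrac13\gamma b_4\,(M-O(1))^2\le V(x_i,x_j)<c<F_{pj}.
\]
Since $\sum_s|a_p(s)-a_i(s)|=O(1)$ and $w_r\le1$ for $r\ge2$, we have $F_{pj}-F_{ij}=O(\gamma M)$. It follows that $\gamma>0$ and $b_4=O(1/M)$. In particular, $w_2+w_3\to1$.

Stability gives four inequalities:
\begin{align}
\kappa&\ge(1-o(1))\bigl((1+\gamma)w_2M+\gamma w_3M^2\bigr),\label{c1}\\
\kappa&\ge(1-o(1))(1-\gamma)w_3M,\label{c2}\\
\kappa&\le1+(1-\gamma)n,\label{c3}\\
\kappa&\le1+2\gamma\bigl(M+O(1)+b_3n\bigr).\label{c4}
\end{align}
The first follows from $F_{ij}<c$. For the second, a link between a leaf of $x_i$ and a leaf of $x_j$ would bring each of them from distance four to distance three of the other's sibling leaves, and one of them refuses it. The third holds because a leaf keeps its link. The fourth holds because its center keeps that link.

By \eqref{c1} and \eqref{c3}, $\kappa/M$ is bounded. Pass to a subsequence on which $\gamma\to\bar\gamma$, $w_2\to\bar w$ and $\kappa/M\to\bar\kappa$.

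If $\bar\gamma=0$, then \eqref{c4} gives $\bar\kappa\le0$, while \eqref{c1} and \eqref{c2} give $\bar\kappa\ge\max\{\bar w,1-\bar w\}>0$. So $\bar\gamma>0$. Then \eqref{c1} forces $w_3\to0$, and hence $\bar w=1$ and $b_3\to0$. Now \eqref{c1} and \eqref{c4} give $1+\bar\gamma\le\bar\kappa\le2\bar\gamma$. Thus $\bar\gamma=1$ and $\bar\kappa=2$. But \eqref{c3} gives $\bar\kappa\le7(1-\bar\gamma)=0$, a contradiction. \qed

\end{document}
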